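# Pricing Infinite Depth via a Layer-Peeled Model: The Exact Representation Cost of Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay charges a function the least squared norm of the weights that compute it. In very deep ReLU networks, the charge per layer lies between the Jacobian rank and the bottleneck rank, and its value has been open when these ranks differ. We determine it for the identity on every one-dimensional polyhedron and for every homogeneous map of Jacobian rank one. A tree of maximum degree $K\ge3$ costs exactly
$$\rho_K=q^{-q}(1-q)^{-(1-q)},\qquad q=\frac{K+1}{2K},$$
and its product with an $r$-dimensional cube costs $r+\rho_K$. The proof uses a relaxation resembling the Layer-Peeled Model of Fang, He, Long, and Su, replacing the features of every layer by $K$ free vectors. This surrogate is exact to leading order in the depth. For trees, it also determines the singular values of almost every weight matrix of a minimum-norm network: two survive, and neither equals one.

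**Significance.** Deep networks with weight decay are commonly pictured as passing their input through a bottleneck and paying one unit per layer for each of its dimensions. We compute what they pay when the representation branches, as it does where three or more classes meet. The price is the exponential of an entropy, and it is attained by features that keep moving from layer to layer.

## 1. Introduction

A basic question about weight decay is which functions it prefers. Consider the network
$$F(x)=b_L+W_L\,\sigma\big(b_{L-1}+W_{L-1}\,\sigma(\cdots\sigma(b_1+W_1x)\cdots)\big),$$
where $\sigma(z)=z$ for $z\ge0$ and $\sigma(z)=\gamma z$ for $z<0$, with $|\gamma|<1$. The ReLU is the case $\gamma=0$. Let $f$ be a continuous piecewise linear (PL) map on a compact polyhedron $\Omega$. Its *representation cost* is
$$R(f;L)=\inf\Big\{\sum_{l=1}^L\big(\|W_l\|_F^2+\|b_l\|^2\big):\ F=f\text{ on }\Omega\Big\},$$
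where all finite widths are allowed. Write $R_\infty(f)=\lim_{L\to\infty}R(f;L)/L$ when the limit exists. Jacot [2] proved the bounds
$$\operatorname{Rank}_J(f)\le R_\infty(f)\le\operatorname{Rank}_{BN}(f).\tag{1}$$
The Jacobian rank, taken along $\Omega$, is the dimension of $f(\Omega)$. The bottleneck rank is the least $k$ such that $f$ factors through $\mathbb R^k$ by PL maps.

The two ranks already differ for the identity on the letter Y. Computing the cost in such a case requires an exact account of what the nonlinearities can save over arbitrarily many layers of arbitrary width.

Our approach resembles that of Fang, He, Long, and Su [1]. They analyze the last layer by treating its input features as free variables, subject only to an $\ell_2$ constraint. We do the same at every layer.

Call $H=(h_1,\dots,h_K)$ a *star* if its vectors are nonzero and no two are positive multiples of each other. For two $K$-tuples of vectors, possibly in different dimensions, write $H'\preceq H$ if
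$$\|th_i'-t'h_j'\|\le\|th_i-t'h_j\|\quad\text{for all }i\ne j\text{ and }t,t'\ge0.$$
Given stars $H_0$ and $H_L$, our Layer-Peeled Model is
$$\min_{W_1,\dots,W_L,\ H_1,\dots,H_{L-1}}\ \sum_{l=1}^L\|W_l\|_F^2\qquad\text{s.t.}\quad H_l\preceq W_lH_{l-1},\quad 1\le l\le L.\tag{2}$$
The biases have disappeared, and the activation survives only as a constraint on distances.

### 1.1 Two Applications

**Representation Cost.** Although (2) discards most of the network, it gives the correct cost per layer.

**Finding 1.** *The identity on a finite graph costs $1$ per layer if the graph is a disjoint union of arcs, $\rho_K$ if it is a forest of maximum degree $K\ge3$, and $2$ if it contains a cycle.*

Section 3 gives the formal statement and extends it to higher ranks and to classifiers.

**Weight Spectra.** The model also describes the optimal weights. Put
$$\alpha=\sqrt{q\rho_K},\qquad\beta=\sqrt{(1-q)\rho_K}.$$
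The definition of $\rho_K$ gives
$$\alpha^2+\beta^2=\rho_K,\qquad\alpha^{K+1}\beta^{K-1}=1.\tag{3}$$

**Finding 2.** *In a deep minimum-norm network representing the identity on a forest of maximum degree $K\ge3$, almost every weight matrix has singular values close to $(\alpha,\beta,0,0,\dots)$.*

This is the subject of Section 4. The table lists some values. As $K$ grows, $2-\rho_K\sim K^{-2}$.

| $K$ | $\rho_K$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| 3 | $3/2^{2/3}\approx1.890$ | 1.122 | 0.794 |
| 4 | 1.938 | 1.101 | 0.852 |
| 5 | 1.960 | 1.084 | 0.885 |
| 10 | 1.990 | 1.046 | 0.946 |

### 1.2 Related Work

For linear networks, the cost is given by a Schatten quasi-norm, and the cost per layer tends to the matrix rank [4]. Timor, Vardi, and Shamir [5] established a low-rank bias for deep ReLU networks.

The closest work is Jacot's. In [2] he proved (1), conjectured that its upper bound is an equality, and left open whether the limit is an integer and whether it depends on $\gamma$. In [3] he showed that almost all weight matrices are close to rank-$k$ partial isometries when the cost is $kL+O(1)$ and the Jacobian rank is $k$. Analogous rank bounds hold for convolutional and residual networks [6, 7]. Ongie and Parhi [8] extend the lower bound beyond finite networks and record the conjecture as open.

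We know of no published value of $R_\infty$ for a function whose ranks differ. Our formula shows, in particular, that the value can be irrational and equal to neither rank. On the class treated here, it is independent of $\gamma$.

Free-feature models were introduced in [1, 9] to study neural collapse [10]. Deep versions that retain the ReLU appear in [11], and reformulations of weight decay in terms of hidden representations appear in [12].

## 2. Derivation

The free vectors in (2) are directional derivatives of the features at a point where $f$ branches.

**Definition 1.** The map $f$ has a *$K$-fold junction with an $r$-dimensional spine* if there are a point $x_0$, an $r$-dimensional subspace $V$, and vectors $v_1,\dots,v_K$ such that, for all small $\xi\in V$ and small $t\ge0$,
$$x_0+\xi+tv_k\in\Omega,\qquad f(x_0+\xi+tv_k)=f(x_0)+A\xi+ty_k.$$
Here $A$ is linear and injective on $V$, and the projections of $y_1,\dots,y_K$ onto $(AV)^\perp$ form a star.

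For $r=0$, the image of $f$ contains $K$ segments meeting at a point. For $r=1$, it contains a book with $K$ pages.

**Proposition 1.** *Suppose $f$ has such a junction. There are stars $H_0,H_L$ and a constant $C$, depending only on the junction, such that every depth-$L$ network representing $f$ yields a feasible point $(\widetilde W_l,H_l)$ of (2) with*
$$\sum_l\|W_l\|_F^2\ge rL+\sum_l\|\widetilde W_l\|_F^2-C.$$
*If $r=0$, then $\widetilde W_l=W_l$.*

Thus (2) is a rigorous relaxation of the network problem. The SI Appendix contains this proof and all the others.

## 3. Layer-Peeled Model for Computing the Infinite-Depth Cost

### 3.1 One-Dimensional Images

A PL map of Jacobian rank one has a finite graph $G=f(\Omega)$ as its image. A *section* is a PL map $\iota:G\to\Omega$ with $f\circ\iota=\mathrm{id}$.

**Theorem 1.** *Let $f$ have Jacobian rank one and a section. Let $K$ be the maximum degree of its image $G$. Then $R_\infty(f)$ exists, and for every $|\gamma|<1$,*
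$$R_\infty(f)=\begin{cases}1&\text{if $G$ is a forest and }K\le2,\\ \rho_K&\text{if $G$ is a forest and }K\ge3,\\ 2&\text{if $G$ contains a cycle.}\end{cases}$$

The theorem covers the identity on any graph. It also covers every PL retraction onto a graph, that is, an autoencoder that fixes the graph and sends all other inputs to it.

Finally, it covers every positively homogeneous PL map of Jacobian rank one on a convex polytope containing the origin. The image is then a union of segments from the origin, and scaling a preimage of each tip gives a section.

### 3.2 Extensions to Other Functions

**Higher Ranks.** We say that $f$ *factors through* a compact polyhedron $Z$ if it is a composition of PL maps $\Omega\to Z\to\mathbb R^{d_{\rm out}}$.

**Theorem 2.** *If $f$ has a $K$-fold junction with an $r$-dimensional spine and $K\ge3$, then*
$$R(f;L)\ge(r+\rho_K)L-O(1).$$
*If $f$ also factors through $T\times[0,1]^r$ for a forest $T$ of maximum degree at most $K$, then*
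$$R(f;L)=(r+\rho_K)L+O(\sqrt L).$$

In particular, for each $k\ge1$, functions of Jacobian rank $k$ attain infinitely many costs, accumulating at $k+1$.

**Classifiers.** Say that $f:[-1,1]^K\to\mathbb R^K$ *computes the argmax* if $f_k(x)$ is strictly the largest output whenever $x_k$ is strictly the largest input. A linear map with this property has rank at least $K-1$. A much cheaper choice is
$$\phi(x)=\Big(\big(x_k-\max_{j\ne k}x_j\big)_+\Big)_{k=1}^K,$$
which collapses each class onto its own ray.

**Corollary 1.** *For $K\ge3$, every PL map that computes the argmax satisfies $R(f;L)\ge\rho_KL-O(1)$. Moreover, $R_\infty(\phi)=\rho_K$.*

Jacot [2] observed that classifiers of bottleneck rank one have no point at which three classes meet. For the three-way argmax, such a point raises the least cost per layer to exactly $3/2^{2/3}$.

## 4. Layer-Peeled Model for Predicting Weight Spectra

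Throughout this section, $K\ge3$, and $s_1(W)\ge s_2(W)\ge\cdots$ are the singular values of $W$.

### 4.1 Technique: Fractional Matchings

We bound (2) with a potential on stars. For a star $H$, put
$$a_{ij}=\|h_j\|\min_{t\ge0}\|h_i-th_j\|.$$
If the pair is *acute*, meaning $\langle h_i,h_j\rangle>0$, this is the area of the parallelogram it spans. Otherwise it equals $\|h_i\|\|h_j\|$.

A *fractional matching* assigns weights $w_{ij}\ge0$ to unordered pairs so that every *deficiency* $d_i=1-\sum_{j\ne i}w_{ij}$ is nonnegative. Define
$$\psi_w(H)=\sum_i d_i\log\|h_i\|+\sum_{i<j}w_{ij}\log a_{ij}.$$
For a pair $e\subset\{1,\dots,K\}$, let $\mathcal M_e$ be the set of fractional matchings satisfying
$$\sum_{\{i,j\}\cap e=\varnothing}w_{ij}\le\frac{K-3}{2}.\tag{4}$$
This has the form of Edmonds' odd-set inequality [13] for the complement of $e$, but we impose it regardless of parity. The potential is
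$$\Psi(H)=\max_e\ \min_{w\in\mathcal M_e}\psi_w(H).$$

**Lemma 1.** *Suppose $H$, $H'$, and $WH$ are stars.*

(i) *If $H'\preceq H$, then $\Psi(H')\le\Psi(H)$.*

(ii) $\displaystyle\Psi(WH)\le\Psi(H)+\frac{K+1}{2}\log s_1(W)+\frac{K-1}{2}\log s_2(W).$

The intuition is that an area can use the top singular value only once, so a matched pair gains little from it. Unmatched vectors point away from one another, so few of them can lie along the top singular direction. The worst case is exactly two unmatched, opposite vectors, and (4) excludes it.

### 4.2 Limiting Singular Values

Write
$$\operatorname{dev}(W)=(s_1(W)-\alpha)^2+(s_2(W)-\beta)^2+\sum_{i\ge3}s_i(W)^2.$$

**Theorem 3.** *Every feasible point of (2) satisfies*
$$\sum_l\|W_l\|_F^2\ge\rho_KL+\sum_l\operatorname{dev}(W_l)+\frac{2\rho_K}{K}\big(\Psi(H_L)-\Psi(H_0)\big).\tag{5}$$
*Consequently, if $f$ is as in the second case of Theorem 1, every network representing $f$ at cost at most $R(f;L)+1$ satisfies*
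$$\frac1L\sum_l\operatorname{dev}(W_l)=O(L^{-1/2}).$$

Since $\alpha\beta<1$, a typical layer shrinks every area. It is therefore far from the partial isometries that [3] finds when the two ranks agree.

## 5. How to Attain the Bound?

Iterating $D=\operatorname{diag}(\alpha,\beta)$ would flatten a star onto a line. The construction prevents this by repeatedly approaching and leaving a configuration that also appears in [1]. Under Minority Collapse with a single majority class, the $K-1$ minority vectors merge into one direction opposite the majority vector. Here each ray takes a turn as the majority.

Fix a large integer $m$. One turn has three steps.

1. Apply $D$ for $m$ layers, with the majority ray pointing left and the others pointing right. The minority rays nearly merge.
2. At bounded cost, fold the thin minority bundle into the vertical direction.
3. Apply $D$ for $m$ more layers. The bundle reopens while the majority ray keeps growing.

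The majority ray is scaled by $\alpha^{2m}$ and every other ray by $(\alpha\beta)^m$. By (3), all lengths are restored after $K$ turns. The folds are rare, so their cost per layer vanishes as $m$ grows.

**Proposition 2.** (i) *If $f$ factors through $T\times[0,1]^r$, where $T$ is a forest of maximum degree at most $K$ and $K\ge3$, then $R(f;L)\le(r+\rho_K)L+O(\sqrt L)$.*

(ii) *If $f$ factors through any finite graph, then $\limsup_L R(f;L)/L\le2$.*

## 6. Discussion

For the branching functions studied here, replacing features by free vectors loses nothing at leading order. The resulting program determines the infinite-depth cost and, for forests, the spectra of the optimal weights.

We have not obtained a formula for every PL function. A rank-one map without a section can be obstructed globally without having a junction, and (2) does not detect this. Higher-dimensional images can also have singularities more complicated than books.

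Two further questions remain. First, the correction to $\rho_KL$ lies between $-O(1)$ and $O(\sqrt L)$. Its order would decide whether the depth expansion of [3] applies to branching functions. Second, our lower bound concerns exact representation near a junction. We do not know whether the same constant governs uniform approximation, and we make no claim about the solutions reached by gradient descent.

## SI Appendix

Part A deduces the main results from Propositions 1 and 2 and Lemma 1. Parts B and C prove those three statements. Implied constants may depend on $f$ and $\gamma$, but never on $L$ or $m$.

### A. Main Results

**Proof of Theorem 3.** A relation $th_i=t'h_j$ with $i\ne j$ and $t,t'\ge0$ not both zero is preserved by linear maps and by passing to a $\preceq$-smaller tuple. Since $H_L$ is a star, all the $H_l$ and $W_lH_{l-1}$ are therefore stars. Lemma 1 gives
$$\Psi(H_L)-\Psi(H_0)\le K\sum_l\big[q\log s_1(W_l)+(1-q)\log s_2(W_l)\big].$$
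For $s,c>0$, the inequality $\log z\le z-1$ gives
$$s^2\ge c^2+2c^2\log(s/c)+(s-c)^2.$$
Apply this to $(s_1,\alpha)$ and $(s_2,\beta)$. By (3), $q\log\alpha+(1-q)\log\beta=0$, so
$$\|W\|_F^2\ge\rho_K+2\rho_K\big[q\log s_1+(1-q)\log s_2\big]+\operatorname{dev}(W).$$
Summing over the layers proves (5).

Now let $f$ be as in the second case of Theorem 1. Take a vertex $y_0$ of degree $K$, with edge directions $y_1,\dots,y_K$. For small $t\ge0$, the section has the form $\iota(y_0+ty_k)=x_0+tv_k$. This is a $K$-fold junction with $r=0$, so (5) applies to the network's own weights by Proposition 1. Comparing with Proposition 2(i) gives $\sum_l\operatorname{dev}(W_l)=O(\sqrt L)$. ∎

**Proof of Theorem 2.** Proposition 1 and (5) give the lower bound. Proposition 2(i) gives the upper bound. ∎

**Proof of Theorem 1.** The second case follows from Theorem 2 and the junction just constructed.

In the first case, $G$ embeds in $\mathbb R$, so (1) gives the upper bound. Since $f$ is nonconstant, $\prod_l s_1(W_l)$ is bounded below by a positive constant. The inequality $s^2\ge1+2\log s$ then gives $R(f;L)\ge L-O(1)$.

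In the third case, Proposition 2(ii) gives the upper bound. For the lower bound we combine the Jacobian argument of [2] with Stokes' theorem. Let $\Gamma\subset G$ be an oriented cycle, and choose a smooth, compactly supported one-form $\omega$ with $\int_\Gamma\omega=1$. Let $Z$ be a cone over $\iota(\Gamma)$ in the input space.

A network $F$ representing $f$ is defined on all of $Z$ and maps its boundary to $\Gamma$. Activations do not increase area, and $W_l$ multiplies area by at most $s_1s_2$. Hence
$$1=\int_ZF^*d\omega\le\|d\omega\|_\infty\operatorname{area}(Z)\prod_l s_1(W_l)s_2(W_l).$$
Since $\|W\|_F^2\ge2+2\log(s_1s_2)$, we obtain $R(f;L)\ge2L-O(1)$. ∎

**Proof of Corollary 1.** By continuity, all coordinates of $f(0)$ are equal. Along the $k$th positive coordinate axis, $f$ equals $f(0)+ty_k$ for small $t\ge0$, and $y_k$ has a strict maximum in coordinate $k$. Thus the $y_k$ form a star, and Theorem 2 applies with $r=0$. The image of $\phi$ consists of $K$ segments meeting at the origin, so its second part applies to $\phi$. ∎

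### B. Lower Bounds

**Proof of Proposition 1.** For each $k$, every neuron evaluated at $x_0+\xi+tv_k$ is a PL function of $(\xi,t)$. All these functions are locally affine outside finitely many hyperplanes. Choose a small $\xi_0$ such that $(\xi_0,0)$ lies on none of them, except possibly $\{t=0\}$. Replace $x_0$ by $x_0+\xi_0$.

For small $\xi$ and $t\ge0$, the output of layer $l$ now has the form
$$c_l+A_l\xi+tg_{l,k}.$$
Here $A_0$ is the inclusion of $V$, $g_{0,k}=v_k$, $A_L=A$, and $g_{L,k}=y_k$. Since $\sigma$ is 1-Lipschitz,
$$\|A_l\xi+tg_{l,i}-t'g_{l,j}\|\le\|W_l(A_{l-1}\xi+tg_{l-1,i}-t'g_{l-1,j})\|.\tag{6}$$
By scaling, (6) holds for all $\xi\in V$ and $t,t'\ge0$.

Take $t=t'=0$. Downward induction from $A_L$ shows that every $A_l$ is injective. Also $\operatorname{vol}A_l\le\operatorname{vol}(W_lA_{l-1})$, where $\operatorname{vol}B=\sqrt{\det B^\top B}$.

Let $P_l$ and $P_l'$ be the orthogonal projections onto $(A_lV)^\perp$ and $(W_lA_{l-1}V)^\perp$. Set
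$$h_{l,k}=P_lg_{l,k},\qquad\widetilde W_l=P_l'W_lP_{l-1}.$$
Minimizing both sides of (6) over $\xi$ gives $H_l\preceq\widetilde W_lH_{l-1}$. The tuples $H_0$ and $H_L$ do not depend on the network. The latter is a star by Definition 1, and hence so is the former.

The restriction of $W_l$ to $A_{l-1}V$ has $r$ singular values, with product $\operatorname{vol}(W_lA_{l-1})/\operatorname{vol}A_{l-1}$. Applying $s^2\ge1+2\log s$ to each gives
$$\|W_l\|_F^2=\|W_l(I-P_{l-1})\|_F^2+\|W_lP_{l-1}\|_F^2\ge r+2\log\frac{\operatorname{vol}A_l}{\operatorname{vol}A_{l-1}}+\|\widetilde W_l\|_F^2.$$
The logarithms telescope. When $r=0$, all the projections are identities. ∎

**Proof of Lemma 1.** If $H'\preceq H$, no length $\|h_i\|$ and no quantity $a_{ij}$ increases from $H$ to $H'$. The coefficients in $\psi_w$ are nonnegative, which proves (i). We prove (ii) in four steps.

*Step 1: reduction to one direction.* A star with $K\ge3$ vectors cannot lie on a line, so $s_2>0$. Let $u$ be a top right singular vector of $W$, and put
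$$M_\tau=I+(e^\tau-1)uu^\top,\qquad\tau_1=\log(s_1/s_2).$$
Then $\|Wz\|\le\|s_2M_{\tau_1}z\|$ for every $z$. Since $\Psi(cH)=\Psi(H)+K\log c$, part (i) gives
$$\Psi(WH)\le K\log s_2+\Psi(M_{\tau_1}H).$$
It suffices to show that $\tau\mapsto\Psi(M_\tau H)$ is locally Lipschitz, with derivative at most $(K+1)/2$ almost everywhere.

*Step 2: derivatives.* From now on, evaluate everything at $M_\tau H$, and let $\hat h_i$ be its normalized vectors. We have
$$\psi_w=\sum_i\log\|h_i\|-\sum_{i<j}w_{ij}c_{ij},\qquad c_{ij}=-\tfrac12\log\big(1-\langle\hat h_i,\hat h_j\rangle_+^2\big).$$
Thus $\psi_w$ is affine in $w$, with coefficients that are continuously differentiable in $\tau$. Moreover, $c_{ij}>0$ exactly for acute pairs.

Let $\Psi_e$ be the minimum of $\psi_w$ over $\mathcal M_e$, and let $\Psi_0$ be its minimum over all fractional matchings. These functions and $\Psi$ are locally Lipschitz, and $\Psi_0\le\Psi_e\le\Psi$. Fix a $\tau$ at which all of them are differentiable. Call $e$ *active* if $\Psi_e=\Psi$ there.

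Two differentiable functions that are ordered and touch have equal derivatives at the touching point. Hence $\Psi'=\psi_w'$ whenever $w$ attains $\Psi_e$ for an active $e$. The same holds if $w$ attains $\Psi_0$ and $\Psi_0=\Psi$ at $\tau$.

Deleting weight from non-acute pairs preserves both feasibility and value. We therefore consider only minimizers supported on acute pairs.

The derivative of $\log\|h_i\|$ is $\langle u,\hat h_i\rangle^2$. For an acute pair, the derivative of $\log a_{ij}$ is the squared length of the projection of $u$ onto $\operatorname{span}(h_i,h_j)$, which is at most $1$. Put $z_i=\langle u,\hat h_i\rangle^2-\tfrac12\le\tfrac12$. Since $\sum_{i<j}w_{ij}=(K-\sum_id_i)/2$,
$$\psi_w'\le\frac K2+\sum_i d_iz_i.$$
It remains to find one of the above minimizers with
$$\sum_i d_iz_i\le\tfrac12.\tag{7}$$

*Step 3: sets with no acute pair.* Let $I$ be an index set with no acute pair. Split it into two parts according to the sign of $p_i=\langle u,\hat h_i\rangle$. Within either part,
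$$\sum p_i^2=\Big\langle u,\sum p_i\hat h_i\Big\rangle\le\Big\|\sum p_i\hat h_i\Big\|\le\Big(\sum p_i^2\Big)^{1/2},$$
because all cross terms are nonpositive. Thus $\sum_{i\in I}p_i^2\le\min(|I|,2)$, and
$$\sum_{i\in I}z_i\le\tfrac12\qquad\text{whenever }|I|\ne2.\tag{8}$$

*Step 4: choice of the matching.* There are two cases.

**Case A: some active $e$ has a minimizer $w$ with equality in (4).** Relabel so that $e=\{1,2\}$. Put
$$\eta_1=\sum_{j\ge3}w_{1j},\qquad\eta_2=\sum_{j\ge3}w_{2j},\qquad\delta=\sum_{j\ge3}d_j.$$
The definition of deficiency and equality in (4) give
$$d_1=1-w_{12}-\eta_1,\qquad d_2=1-w_{12}-\eta_2,\qquad\delta=1-\eta_1-\eta_2.$$
The sum of any two of these numbers minus the third is therefore at most $1$. With $\mu=\min(d_1,d_2,\delta)$, it follows that $d_1+d_2+\delta-2\mu\le1$.

Choose $k\ge3$ maximizing $z_k$ among the indices with $d_k>0$. If $\delta=0$, choose any $k\ge3$. If $\mu>0$, no pair in $\{1,2,k\}$ is acute. Indeed, each such pair meets $e$ and has two deficient endpoints, so raising its weight would lower $\psi_w$ within $\mathcal M_e$. By (8),
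$$\begin{aligned}\sum_id_iz_i&\le\mu(z_1+z_2+z_k)+(d_1-\mu)z_1+(d_2-\mu)z_2+(\delta-\mu)z_k\\&\le\tfrac12(d_1+d_2+\delta-2\mu)\le\tfrac12.\end{aligned}$$

**Case B: no active pair has such a minimizer.** A minimizer for an active pair then satisfies (4) strictly. By convexity, it minimizes $\psi_w$ over all fractional matchings. Hence $\Psi_0=\Psi$ at $\tau$, and every pair is active.

We use Balinski's theorem [14]: every vertex of the fractional matching polytope of a graph consists of vertex-disjoint edges of weight $1$ and odd cycles with edge weights $1/2$. Apply it to the graph of acute pairs, and take an optimal vertex $w$. Its deficiency vector is the indicator of a set $I$. By optimality, $I$ has no acute pair.

Suppose $|I|=2$. For $e=I$, the left side of (4) at $w$ equals $(K-2)/2$. Since $e$ is active, $\mathcal M_e$ contains a minimizer with the same value as $w$. The segment joining them contains a minimizer with equality in (4), contrary to the assumption of this case.

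Thus $|I|\ne2$, and (8) gives (7). ∎

### C. Upper Bounds

Every continuous PL function on a Euclidean space with finitely many pieces is computed by a finite ReLU network [15, Theorem 2.1]. Every PL map on a compact polyhedron extends to such a function. Moreover,
$$z_+=\frac{\sigma(z)+\gamma\sigma(-z)}{1-\gamma^2},$$
so ReLU networks can be simulated at a constant-factor cost. When a block has nonnegative outputs, $\sigma$ leaves them unchanged. Concatenating such blocks therefore adds their depths and costs.

Fix a PL realization $E_0$ of a graph $G$ in a unit cube. For maps $E,E'$ on $G$, write $E'\preceq E$ if
$$\|E'(y)-E'(z)\|\le\|E(y)-E(z)\|\quad\text{for all }y,z\in G.$$
Proposition 2 rests on the following lemma, proved at the end.

**Lemma 2.** *Let $D$ be a positive diagonal matrix. Suppose that for each integer $m\ge1$ there are embeddings $E_1,\dots,E_J,E_{J+1}=E_1$ of $G$, affine on the edges of a fixed subdivision, such that*
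$$e^{-Cm}E_0\preceq E_j\preceq e^{Cm}E_0,\qquad E_{j+1}\preceq\lambda D^mE_j.$$
*Here $J,C,\lambda$ do not depend on $m$. Then every $f$ factoring through $G\times[0,1]^r$ satisfies*
$$R(f;L)\le(r+\|D\|_F^2)L+O(\sqrt L).$$

**Proof of Proposition 2(i).** Take $D=\operatorname{diag}(\alpha,\beta)$.

*A cycle of stars.* Start with $\ell_1=\dots=\ell_K=1$. At turn $k=1,\dots,K$, define planar stars $X_k$ and $Y_k$ as follows.

| Star | Vector $k$ | Vector $i\ne k$ |
|---|---|---|
| $X_k$ | $\ell_k(-1,0)$ | $\ell_i(1,i)$ |
| $D^mX_k$ | $\ell_k(-\alpha^m,0)$ | $\ell_i(\alpha^m,i\beta^m)$ |
| $Y_k$ | $\ell_k(-\alpha^m,0)$ | $\ell_i(i\beta^m,\alpha^m)$ |
| $D^mY_k$ | $\alpha^{2m}\ell_k(-1,0)$ | $(\alpha\beta)^m\ell_i(i,1)$ |

Then multiply $\ell_k$ by $\alpha^{2m}$ and every other $\ell_i$ by $(\alpha\beta)^m$. By (3), all the $\ell_i$ return to $1$ after $K$ turns, so we set $X_{K+1}=X_1$.

We have $Y_k\preceq\sqrt2\,D^mX_k$. Indeed, the change preserves all lengths and is an isometry on the minority rays. In $D^mX_k$, vector $k$ is obtuse to every other vector, so
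$$\|th_k-t'h_i\|\ge(t\|h_k\|+t'\|h_i\|)/\sqrt2.$$

Also $X_{k+1}\preceq\lambda D^mY_k$ for some $\lambda=\lambda(K)\ge\sqrt2$. Both stars arise from stars independent of $m$ by scaling corresponding vectors by the same updated $\ell_i$. Any two fixed stars are comparable up to a constant, by compactness, and such scaling preserves $\preceq$.

*From stars to trees.* Join the components of $T$ through leaves or isolated vertices to obtain a tree of maximum degree at most $K$. Root it, and properly color its edges with $K$ colors.

For a star $H$ and $0<\varepsilon\le1/2$, define an edgewise affine map $E_H$. The root goes to $0$. An edge of color $i$ leaving a vertex of depth $n$ has displacement $(-\varepsilon)^nh_i$. Clearly $E_{D^mH}=D^mE_H$.

For distinct points $y,z$ of the tree, we claim that
$$E_H(y)-E_H(z)=\pm\varepsilon^n(th_i-t'h_j+\zeta),\qquad\|\zeta\|\le4\varepsilon\max(t,t')\max_k\|h_k\|,\tag{9}$$
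where $n$, $i\ne j$, and $t,t'\ge0$ do not depend on $H$. Consider the path between the two points.

- If it lies in one edge, take $t'=0$ and $\zeta=0$.
- If it rises and then descends, use its two highest edges. They have different colors, and $t,t'$ are the fractions traversed.
- If it is monotone, again use its two highest edges. Their displacements have opposite signs and different colors. The upper edge has a coefficient equal to its traversed fraction divided by $\varepsilon$.

Further edges occur only if $\max(t,t')\ge1$. They contribute at most two geometric series with ratio $\varepsilon$, which proves (9).

All the stars in the table have lengths $e^{\pm O(m)}$ and angles at least $e^{-O(m)}$. Thus a single $\varepsilon=e^{-O(m)}$ ensures $\|\zeta\|\le\frac12\|th_i-t'h_j\|$ for all of them.

By (9), the resulting maps are embeddings whose distances are within a factor $e^{O(m)}$ of those of $E_0$. For these stars, (9) also shows that $H'\preceq\lambda H$ implies $E_{H'}\preceq3\lambda E_H$. Apply Lemma 2 to
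$$E_{X_1},E_{Y_1},\dots,E_{X_K},E_{Y_K},$$
and use $\|D\|_F^2=\rho_K$. ∎

**Proof of Proposition 2(ii).** Fix an integer $n\ge2$. Put $a=n^{1/(n-1)}$ and $D=\operatorname{diag}(a,a,1/n)$.

Draw $G$ in the plane with polygonal edges and finitely many transversal double crossings. After rerouting near each crossing, we may assume it has its own box, a similar copy of $[0,n+1]\times[-2,2]$. Only two strands meet this box: a straight strand $(t,0)$ and a second strand from $(0,1)$ to $(n+1,-1)$.

For $1\le i,j\le n$, set $g_{ij}=a^{-m((j-i)\bmod n)}$. Define $E_i$ by placing the drawing in $\mathbb R^2\times\{0\}$ and replacing the second strand in each box by $t\mapsto(t,\nu_i(t))\in\mathbb R^3$. Here $\nu_i$ is affine between consecutive multiples of $1/2$, with
$$\nu_i(i)=(0,1),\qquad\nu_i(j)=(\operatorname{sgn}(i-j)\,g_{ij},0)\quad(1\le j\le n,\ j\ne i).$$
At the remaining multiples of $1/2$, put $\nu_i(t)=(\operatorname{sgn}(i-t),0)$.

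Read $i+1$ cyclically. Then $g_{i+1,j}=a^mg_{ij}$ for $j\ne i$, and $g_{i+1,i}=n^{-m}$. Therefore, for $|t-j|\le1/2$ and up to absolute constants,
$$\|\nu_i(t)\|\asymp g_{ij}+|t-j|,\qquad\|\operatorname{diag}(a^m,n^{-m})\nu_i(t)\|\gtrsim g_{i+1,j}+|t-j|.$$
Outside these intervals, $\nu_i(t)=(\pm1,0)$.

The distance from point $t$ of the second strand to point $t'$ of the straight strand is comparable to $|t-t'|+\|\nu_i(t)\|$. The inequalities of Lemma 2 thus hold for these pairs.

For every other pair of points, the first two coordinates of $E_i$ already give a distance comparable to that of $E_0$, uniformly in $m$. This is because the varying part of each strand stays away from the boundary of its box. The map $D^m$ does not shrink these coordinates, and $E_{i+1}$ is uniformly Lipschitz.

Lemma 2 now gives $\limsup_L R(f;L)/L\le2a^2+n^{-2}$. Let $n\to\infty$. ∎

**Proof of Lemma 2.** We first show that a Lipschitz change of embedding has bounded cost. Suppose $E,E'$ are edgewise affine, take values in unit cubes, and satisfy $E'\preceq\lambda E$. For each coordinate $g$ of $E'$, use McShane's extension [16]:
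$$\bar g(z)=\min_e\varphi_e(z),\qquad\varphi_e(z)=\min_{y\in e}\big[g(y)+\lambda\|z-E(y)\|_1\big].$$
Here $e$ ranges over the edges and isolated vertices. The Lipschitz assumption gives $\bar g(E(y))=g(y)$.

Each $\varphi_e$ is convex and $\lambda$-Lipschitz in $\ell_1$. If $z\in\mathbb R^p$, its epigraph is obtained by eliminating one variable from $2^p+2$ linear inequalities. Hence $\varphi_e$ is a maximum of boundedly many affine functions.

Keep only the functions that attain this maximum on an open subset of the unit cube. Their slopes and intercepts are bounded in terms of $p$ and $\lambda$. Maxima and minima of boundedly many such functions are computed by a network of bounded size and weights. Thus $E(y)\mapsto E'(y)$ has depth and cost $O(1)$, however degenerate the embeddings are.

Now take $m=\lceil\sqrt L\rceil$. Scale all the $E_j$ by a common factor $e^{-O(m)}$ and translate them so that every $E_j(G)$ and $D^mE_j(G)$ lies in the unit cube, and $E_1\preceq E_0$. For some integer $N=O(m)$, we also have $2^{-N}E_0\preceq E_1$. Build the network as follows.

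1. Compute the first factor of $f$ and pass from $E_0$ to $E_1$. This has depth and cost $O(1)$.
2. For $j=1,\dots,J$, apply $m$ layers with weight $D$ and zero bias, and then pass from $D^mE_j$ to $E_{j+1}$. All coordinates stay nonnegative, so the $m$ layers act linearly. Repeat this cycle as often as the depth allows, leaving room for step 4.
3. Fill the $O(m)$ unused layers with identities.
4. Pass from $E_1$ to $2^{-N}E_0$, apply $N$ doubling layers, and compute the second factor of $f$.

Carry the $r$ cube coordinates alongside by identity weights, at cost $r$ per layer. The layers with weight $D$ cost at most $\|D\|_F^2L$ in total. There are $O(L/m)$ changes of embedding, and everything else costs $O(m)$. The total is at most
$$(r+\|D\|_F^2)L+O(L/m+m)=(r+\|D\|_F^2)L+O(\sqrt L).\qquad\blacksquare$$
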